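\documentclass[12pt]{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\orho}{\bar{\rho}}
\newcommand{\otht}{\bar{\vartheta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\hW}{\widehat{W}}

\title{Tight bounds on the spectral radius version\\ of the theta function of dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theta function of Lov\'asz bounds the clique number of a graph $G$ by minimizing the largest eigenvalue of a symmetric matrix that has ones on the diagonal and on the edges of $G$. Minimizing the spectral radius instead gives a parameter $\orho(G)$. For $G_{n,1/2}$, Feige and Grinberg proved that $\orho(G)\ge(3\pi/8-o(1))\sqrt n\approx1.178\sqrt n$ and conjectured an upper bound of $1.75\sqrt n$. Potechin and Xu have since solved the largest eigenvalue problem, but their theorem does not determine $\orho$.

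We prove that $\orho(G_{n,1/2})=(1.3264\ldots+o(1))\sqrt n$ with high probability, and we find the constant for every fixed edge probability $p\in(0,1)$. This is one case of a variational formula. For fixed $p$, the formula gives the asymptotic minimum of every closed, convex, positively homogeneous function of the spectrum that lies, up to constant factors, between a normalized Schatten $r$-norm with $r>2$ and the operator norm. It also gives the exact tradeoff between the two extreme eigenvalues. For example, at $p=1/2$ a largest eigenvalue of $(1+o(1))\sqrt n$ forces the smallest eigenvalue down to $-(3\pi/2-1-o(1))\sqrt n$, and this constant is tight.
\end{abstract}

\tableofcontents

\section{Introduction}

The {\em theta function} of Lov\'asz~\cite{Lov79} is the value of a matrix completion problem. The graph prescribes some entries of a symmetric matrix, and the others are chosen so as to make the largest eigenvalue small. The result is a polynomial time computable bound on the clique number.

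This paper studies how far the spectrum of such a matrix can be compressed when the graph is random. Our main aim is the spectral radius, for which the known upper and lower bounds differ by a factor of about $1.7$. We close this gap, and the proof applies to many other measures of the size of the spectrum.

\subsection{Background on the theta function}

For a real symmetric matrix $M$ of order $n$, we write $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ for its eigenvalues and $\rho(M)=\max_i|\lambda_i(M)|$ for its spectral radius, which is also its operator norm.

\begin{definition}
For a graph $G$ on $[n]$, let $\Mm_G$ be the set of real symmetric matrices $M$ with $M_{ij}=1$ whenever $i=j$ or $ij$ is an edge. Put
\[
\otht(G)=\min_{M\in\Mm_G}\lambda_1(M),\qquad \orho(G)=\min_{M\in\Mm_G}\rho(M).
\]
\end{definition}

Here $\otht(G)$ is the theta function of the complement of $G$. A clique gives an all-ones principal submatrix, so $\omega(G)\le\otht(G)\le\orho(G)$.

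Let $G\sim G_{n,1/2}$. Placing $-1$ on all non-edges gives a matrix of spectral radius $(2+o(1))\sqrt n$~\cite{FK81}. This is the upper bound of Juh\'asz~\cite{Juh82} on $\otht(G)$. The inequality $\otht(G)\otht(\bar G)\ge n$~\cite{Lov79}, together with concentration~\cite{CO05}, gives a lower bound of $(1-o(1))\sqrt n$. Feige and Grinberg~\cite{FG25} proposed a better matrix and argued heuristically that its largest eigenvalue is below $1.55\sqrt n$. Potechin and Xu~\cite{PX26} then proved that $\otht(G)=(1+o(1))\sqrt n$ with high probability.

\subsection{The problem of optimizing the spectral radius}

The parameter $\orho$ was introduced in~\cite{FG25}, where it is proved that with high probability
\begin{equation}\label{eq:FG}
\orho(G\sim G_{n,1/2})\ \ge\ (3\pi/8-o(1))\sqrt n\ \approx\ 1.178\sqrt n .
\end{equation}
Thus $\orho$ and $\otht$ have different leading constants. The same paper conjectures that a certain explicit matrix has spectral radius at most $1.75\sqrt n$. To our knowledge, \eqref{eq:FG} has not been improved, and the best proved upper bound is still $(2+o(1))\sqrt n$.

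The product inequality, which is tight for $\otht$, cannot be tight for $\orho$. Moreover, we will see that every matrix that is asymptotically optimal for $\otht$ has spectral radius above $3.7\sqrt n$. So both the upper and the lower bound need new certificates.

\subsection{Related work}\label{sec:related}

The closest work, besides~\cite{FG25}, is that of Potechin and Xu~\cite{PX26}. Their witness is a function of an iteratively constructed sum of {\em graph matrices}~\cite{AMP16}, plus a small correction. They show that the summands behave like freely independent semicircular variables, and that Chebyshev polynomials of the sum correspond to concatenations of shapes. We take this framework from them. The idea that an entrywise product with the adjacency matrix should behave like a new, free Wigner matrix appears earlier, as an assumption, in~\cite{FG25}.

The proof in~\cite{PX26} rests on sharp operator norm bounds for graph matrices. Ours needs only moments of fixed order and a norm bound with an arbitrary constant, because we correct the remaining error by a separate random rounding step. We prove the facts about graph matrices that we use, for every fixed $p$. What is new here is the description of the optimal spectra, the matching lower bounds, and the rounding step. The last is a form of sprinkling, and it resembles the use of fresh samples in the golfing scheme of Gross~\cite{Gro11}.

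Sharp constants were recently found for two other random semidefinite programs. One is the theta function of random circulant graphs~\cite{CHHWY26}. The other is ellipsoid fitting~\cite{CPTX26,MW26,KS26}, whose approximate version was treated in~\cite{BM23}. Our variational formula is the one suggested by Gordon's theory~\cite{Gor88,ALMT14} if one pretends that the edge constraints define a uniformly random subspace. Our iteration, in which the nonlinearity has no linear part, is analogous to orthogonal approximate message passing~\cite{MP17,DLS23}. Neither of these theories is used in the proofs.

\subsection{Relevant background in random matrix theory}

We regard $[-2,2]$ as a probability space with the {\em semicircle} density $\sqrt{4-x^2}/(2\pi)$. The notation $\int f$ (without $dx$), the norms $\|f\|_r$ and the space $L^2$ all refer to this measure. We write $s$ for the identity function $s(x)=x$. The Chebyshev polynomials
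\[
P_0=1,\qquad P_1=s,\qquad P_{k+1}=sP_k-P_{k-1}
\]
form an orthonormal basis of $L^2$.

We encode spectra as functions on this space. Divide $[-2,2]$ into $n$ consecutive intervals of measure $1/n$. The {\em eigenvalue function} $\ell_X$ of a symmetric matrix $X$ equals the $k$th smallest eigenvalue of $X$ on the $k$th interval. For instance, the semicircle law says that $\ell_X$ is close to $s$ for a normalized Wigner matrix. With $\tau=\frac1n\tr$, the inequalities of Weyl and von Neumann (see~\cite{HJ12}) read
\begin{equation}\label{eq:weyl}
\|\ell_X-\ell_Y\|_\infty\le\rho(X-Y),\qquad \tau(XY)\le\int\ell_X\ell_Y .
\end{equation}

An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every constant $D$. All parameters other than $n$ are fixed, and implied constants may depend on them.

\subsection{Our results}

Our first theorem replaces the lower bound~\eqref{eq:FG} and the conjectured upper bound $1.75\sqrt n$ by the true value.

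\begin{theorem}\label{thm:radius}
Fix $p\in(0,1)$. Let $\phi\in(0,\pi/2)$ be the unique solution of
\[
2\phi+\tfrac43\sin2\phi+\tfrac16\sin4\phi=\pi p,
\]
and let
\[
\rho_p=\left(\frac{4\cos^3\phi}{3\pi\sin\phi}+\frac{2\phi+\sin2\phi}{\pi}-1\right)^{-1/2}.
\]
For every $\eps>0$, the graph $G\sim G_{n,p}$ satisfies $|\orho(G)-\rho_p\sqrt n|\le\eps\sqrt n$ w.o.p. For $p=1/2$ one has $\phi=0.3142\ldots$ and $\rho_{1/2}=1.3264\ldots$
\end{theorem}

The same method handles a large class of objectives.

\begin{definition}\label{def:gauge}
A \textbf{gauge} is a convex, lower semicontinuous, positively homogeneous function $N:L^2\to[0,\infty]$ such that $N(f)$ depends only on the distribution of $f$, and
\[
c\|f\|_r\le N(f)\le C\|f\|_\infty\qquad\text{for all } f,
\]
for some constants $2<r<\infty$ and $c,C>0$. We put $\orho_N(G)=\inf_{M\in\Mm_G}N(\ell_M)$.
\end{definition}

The gauge $\|\cdot\|_\infty$ gives $\orho$, and $\|\cdot\|_r$ with $2<r<\infty$ gives the normalized Schatten $r$-norm.

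\begin{theorem}\label{thm:gauge}
Fix $p\in(0,1)$ and a gauge $N$, and let
\begin{equation}\label{eq:kappa}
\kappa(p,N)=\min\left\{N(f)\ :\ f\in L^2,\quad \int f=0,\quad \Big(\int sf\Big)^2\ge p\Big(1+\int f^2\Big)\right\}.
\end{equation}
For every $\eps>0$, the graph $G\sim G_{n,p}$ satisfies $|\orho_N(G)-\kappa(p,N)\sqrt n|\le\eps\sqrt n$ w.o.p.
\end{theorem}

The condition $r>2$ cannot be relaxed to $r=2$. For $N=\|\cdot\|_2$ the best matrix vanishes on the non-edges and gives the constant $\sqrt p$, whereas~\eqref{eq:kappa} equals $\sqrt{p/(1-p)}$.

To weigh the two ends of the spectrum differently, consider for $\theta>0$ the gauge
\[
N_\theta(f)=\max\{\operatorname{ess\,sup}f,\ -\theta^{-1}\operatorname{ess\,inf}f\}.
\]
Then $\orho_{N_\theta}(G)$ is the least $t$ for which some $M\in\Mm_G$ has its spectrum in $[-\theta t,t]$. We solve~\eqref{eq:kappa} explicitly for all $\theta$ in Theorem~\ref{thm:window}. The optimal spectrum is a semicircle whose tails have been collapsed into atoms. One end of this tradeoff concerns the theta function itself.

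\begin{corollary}\label{cor:theta}
Let $G\sim G_{n,1/2}$ and $\theta_0=3\pi/2-1=3.712\ldots$
\begin{enumerate}
\item For every $\eps>0$, w.o.p.\ some $M\in\Mm_G$ has $\lambda_1(M)\le(1+\eps)\sqrt n$ and $\lambda_n(M)\ge-(\theta_0+\eps)\sqrt n$.
\item For every $0<\theta<\theta_0$ there is $\eps>0$ such that w.o.p.\ no $M\in\Mm_G$ has $\lambda_1(M)\le(1+\eps)\sqrt n$ and $\lambda_n(M)\ge-\theta\sqrt n$.
\end{enumerate}
\end{corollary}

The bound on $\lambda_1$ in the first part is the theorem of~\cite{PX26}. The corollary adds the exact price that this bound carries at the other end of the spectrum.

\subsection{Our approach}\label{sec:approach}

All these results come from one family of functions, each of which supplies both a construction and an obstruction.

\begin{definition}\label{def:profile}
A function $f:[-2,2]\to\mathbb R$ is a \textbf{$p$-profile} if $\sigma:=\int sf$ is positive,
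\[
\int f=0,\qquad \sigma^2=p\Big(1+\int f^2\Big),
\]
and both $f$ and $f^\circ:=\sigma s-pf$ are nondecreasing.
\end{definition}

A profile is Lipschitz, and it satisfies $\int f^\circ=0$ and $\int f^\circ f=p$.

\begin{theorem}\label{thm:profile}
Fix $p\in(0,1)$, a $p$-profile $f$, and constants $\eps,L>0$ and $2<r<\infty$. For $G\sim G_{n,p}$ the following hold w.o.p.
\begin{enumerate}
\item[(a)] Some $M\in\Mm_G$ satisfies $\|\ell_M/\sqrt n-f\|_\infty\le\eps$.
\item[(b)] Every $M\in\Mm_G$ with $\|\ell_M\|_r\le L\sqrt n$ satisfies $\int f^\circ\ell_M\ge(p-\eps)\sqrt n$.
\end{enumerate}
\end{theorem}

For $p=1/2$ and $f=s$, part (a) gives the upper bound $(2+o(1))\sqrt n$ on $\orho$, and part (b) gives~\eqref{eq:FG}, since $\int|s|=8/(3\pi)$. For every gauge there is a profile for which the two parts match.

Here is the idea of the construction. Let $v=p/(1-p)$. Let $A$ be the matrix with $1$ on edges, $-v$ on non-edges and $0$ on the diagonal. Let $B$ have $1/\sqrt n$ off the diagonal and $0$ on it. Write $f=\sigma s+h$, and let $\circ$ denote the entrywise product. Suppose that $U/\sigma$ has a semicircular spectrum and that
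\begin{equation}\label{eq:fixed}
U=A\circ\big(B-h(U/\sigma)\big).
\end{equation}
Then $f(U/\sigma)$ equals $1/\sqrt n$ on all edges, which is what (a) requires. Also $f^\circ(U/\sigma)$ equals $-p/\sqrt n$ on all non-edges, which makes it a dual certificate for (b). We make this rigorous in five steps.

\begin{enumerate}
\item We compute mixed moments of the graph matrices that arise when~\eqref{eq:fixed} is iterated. A short argument with spanning trees identifies the leading terms (Appendix~\ref{sec:moments}).
\item We show that a bounded number of iterations solves~\eqref{eq:fixed} up to an error whose rows are all short. The two monotonicity conditions in Definition~\ref{def:profile} make the iteration converge (Appendix~\ref{sec:iteration}).
\item Short rows do not imply a small operator norm. We therefore run the iteration on a slightly denser graph $G'$, and obtain $G$ by deleting random edges of $G'$. We repair the error exactly on the surviving edges, and compensate on the deleted ones. Given $G'$, the repair has independent centered entries, so short rows now do imply a small norm. This proves (a) (Appendix~\ref{sec:upper}).
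\item For the dual certificate a small Frobenius error is enough. This proves (b) (Appendix~\ref{sec:lower}).
\item A rearrangement argument shows that~\eqref{eq:kappa} is minimized by a profile for which the bounds match (Appendix~\ref{sec:gauge}). We compute the constants in Appendix~\ref{sec:constants}.
\end{enumerate}

\subsection{Discussion}

As $p\to0$, the formula of Theorem~\ref{thm:radius} gives $\rho_p/\sqrt p\to3\pi/8$. So the constant in~\eqref{eq:FG}, though not tight at $p=1/2$, is the right one in the limit of small constant density.

The experiments of~\cite{FG25} gave values of about $1.28\sqrt n$, somewhat below our limit. A possible explanation is the last term of~\eqref{eq:dual}, which comes from the all-ones vector and can be of order $n^{-1/2}$. We have not tested this numerically.

Several questions remain. Our proof gives no rate of convergence, and it does not allow $p$ to vary with $n$. We exhibit one asymptotically optimal spectrum for each gauge, but do not show that all optimal matrices share it. Finally, the conjectures of~\cite{FG25} are stated for two particular matrices. Our bounds on $\otht$ and $\orho$ are stronger than those the conjectures would give, but we do not analyze these two matrices.

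\begin{thebibliography}{CHHWY26}
\small
\bibitem[ALMT14]{ALMT14} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp. Living on the edge: phase transitions in convex programs with random data. {\em Information and Inference}, 3, 2014.
\bibitem[AMP16]{AMP16} K.~Ahn, D.~Medarametla and A.~Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
\bibitem[BM23]{BM23} A.~Bandeira and A.~Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.
\bibitem[BvH16]{BvH16} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\em Annals of Probability}, 44, 2016.
\bibitem[CHHWY26]{CHHWY26} X.~Chen, H.~Hu, Y.~Hu, W.~Wang and L.~Yang. Sharp asymptotics for the Lov\'asz number of random circulant graphs. arXiv:2610.22971.
\bibitem[CO05]{CO05} A.~Coja-Oghlan. The Lov\'asz number of random graphs. {\em Combinatorics, Probability and Computing}, 14, 2005.
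\bibitem[CPTX26]{CPTX26} S.~de la Cerda, A.~Potechin, M.~Tulsiani and J.~Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
\bibitem[DLS23]{DLS23} R.~Dudeja, Y.~M.~Lu and S.~Sen. Universality of approximate message passing with semirandom matrices. {\em Annals of Probability}, 51, 2023.
\bibitem[FG25]{FG25} U.~Feige and V.~Grinberg. Upper bounds on the theta function of random graphs. arXiv:2506.02952.
\bibitem[FK81]{FK81} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. {\em Combinatorica}, 1, 1981.
\bibitem[Gor88]{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In {\em Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem[Gro11]{Gro11} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. {\em IEEE Transactions on Information Theory}, 57, 2011.
\bibitem[HJ12]{HJ12} R.~Horn and C.~Johnson. {\em Matrix Analysis}. Second edition, Cambridge University Press, 2012.
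\bibitem[Juh82]{Juh82} F.~Juh\'asz. The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs. {\em Combinatorica}, 2, 1982.
\bibitem[KS26]{KS26} F.~Koehler and Y.~Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
\bibitem[Lov79]{Lov79} L.~Lov\'asz. On the Shannon capacity of a graph. {\em IEEE Transactions on Information Theory}, 25, 1979.
\bibitem[MP17]{MP17} J.~Ma and L.~Ping. Orthogonal AMP. {\em IEEE Access}, 5, 2017.
\bibitem[MW26]{MW26} T.~Misiakiewicz and G.~Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
\bibitem[OD14]{OD14} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[PX26]{PX26} A.~Potechin and J.~Xu. Sharp Lov\'asz-theta bounds on random graphs. arXiv:2609.30064.
\end{thebibliography}

\appendix

\section{Spectrum of sums of graph matrices}\label{sec:moments}

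For a symmetric matrix $X$, let $\row(X)$ be the largest Euclidean norm of a row, and let $\|X\|_2=\tau(X^2)^{1/2}=\|\ell_X\|_2$. Then $\|X\|_2\le\row(X)\le\rho(X)$. When an inequality with a term $o(1)$ is said to hold w.o.p., this means that it holds w.o.p.\ with any fixed positive constant in place of that term. Throughout, $B$ is the matrix with $1/\sqrt n$ off the diagonal and $0$ on it.

We use two known probabilistic tools.

\begin{theorem}[{Hypercontractivity, \cite[Theorem 10.21]{OD14}}]\label{thm:hyper}
Let $F$ be a polynomial of degree at most $d$ in independent copies of a finitely valued random variable. For $q\ge2$ we have $(\E|F|^q)^{1/q}\le K(\E F^2)^{1/2}$, where $K$ depends only on $q$, $d$ and the law of the variable.
\end{theorem}

\begin{theorem}[{\cite[Corollary 3.12 and Remark 3.13]{BvH16}}]\label{thm:bvh}
There are absolute constants $C_0,c_0>0$ with the following property. Let $Y$ be a symmetric matrix of order $n$ whose entries on and above the diagonal are independent and centered. If $|Y_{ij}|\le b$ for all $i,j$ and $\sum_j\E Y_{ij}^2\le w^2$ for all $i$, then for all $t\ge0$,
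\[
\Pr[\rho(Y)> C_0w+t]\le n\exp(-c_0t^2/b^2).
\]
\end{theorem}

In this appendix, $A$ is any symmetric matrix with zero diagonal whose entries above the diagonal are independent copies of a fixed, finitely valued random variable of mean $0$ and variance $v>0$.

\subsection{Links and chains}

A {\em shape} is a finite connected simple graph with two distinct marked vertices, its left and right {\em terminals}. The graph matrix of a shape $\gamma$ is
\[
Z_\gamma(i,j)=n^{-(|V(\gamma)|-1)/2}\sum_{\varphi}\ \prod_{xy\in E(\gamma)}A_{\varphi(x)\varphi(y)},
\]
where $\varphi$ ranges over the injections $V(\gamma)\to[n]$ that send the left terminal to $i$ and the right terminal to $j$. Its diagonal is zero and its entries have mean zero.

A {\em link} is a shape that is either a single edge, or 2-connected with adjacent terminals. The {\em chain} $\beta_1\cdots\beta_k$ is obtained from disjoint copies of the links $\beta_1,\dots,\beta_k$ by identifying the right terminal of each with the left terminal of the next. Its terminals are the two remaining ones.

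\begin{definition}
A \textbf{link sum} is a finite formal combination $U=\sum_\beta c_\beta\beta$ of links that is invariant under exchanging the two terminals. The coefficients are real and do not depend on $n$. For $k\ge1$ let
\[
U^{[k]}=\sum_{\beta_1,\dots,\beta_k}c_{\beta_1}\cdots c_{\beta_k}Z_{\beta_1\cdots\beta_k}.
\]
This matrix is symmetric. We also write $U$ for the matrix $U^{[1]}$.
\end{definition}

The terminals of a chain of $k\ge2$ links are not adjacent, and joining them by an edge produces a link. Hence, for $k\ge2$,
\begin{equation}\label{eq:closure}
U^{[k]}_{ij}\text{ does not depend on }A_{ij},\qquad\text{and}\qquad A\circ U^{[k]}\text{ is a link sum.}
\end{equation}
The matrix $A\circ B=A/\sqrt n$ is the link sum consisting of a single edge.

\subsection{Mixed moments}

The next two lemmas are the forms of freeness and of the Chebyshev correspondence that we need. As discussed in Section~\ref{sec:related}, for $\pm1$ entries these phenomena were established in~\cite{PX26}.

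\begin{lemma}\label{lem:moments}
There is a bilinear form $\langle\cdot,\cdot\rangle$ on link sums with the following property. Let $U_1,\dots,U_l$ be link sums and $k_1,\dots,k_l\ge1$. Split $[m]$, where $m=\sum_i k_i$, into consecutive groups of sizes $k_1,\dots,k_l$, and let $i(a)$ be the index of the group containing $a$. Then
\[
\E\,\tau\big(U_1^{[k_1]}\cdots U_l^{[k_l]}\big)=\sum_\pi\prod_{\{a,b\}\in\pi}\langle U_{i(a)},U_{i(b)}\rangle+O(n^{-1/2}),
\]
where $\pi$ ranges over the noncrossing pairings of $[m]$ that have no pair inside a group.
\end{lemma}

In particular $\langle U,U'\rangle=\lim\E\,\tau(UU')$, so the form is symmetric and positive semidefinite. More generally,
\begin{equation}\label{eq:orth}
\E\,\tau\big(U^{[k]}U'^{[k']}\big)=\mathbf 1_{k=k'}\,\langle U,U'\rangle^k+O(n^{-1/2}).
\end{equation}

\begin{proof}
Call an isomorphism between two links {\em reversing} if it sends the left terminal to the right terminal and vice versa. Define $\langle\beta,\beta'\rangle$ to be $v^{|E(\beta)|}$ times the number of reversing isomorphisms from $\beta$ to $\beta'$, and extend bilinearly. By multilinearity it suffices to take links $\beta_1,\dots,\beta_m$, grouped into chains $\gamma_1,\dots,\gamma_l$, and to show that
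\begin{equation}\label{eq:chains}
\E\,\tau(Z_{\gamma_1}\cdots Z_{\gamma_l})=\sum_\pi\prod_{\{a,b\}\in\pi}\langle\beta_a,\beta_b\rangle+O(n^{-1/2}).
\end{equation}

Let $R=\sum_a(|V(\beta_a)|-1)$. The left side of~\eqref{eq:chains} is $n^{-1-R/2}$ times a sum of expected monomials. The sum runs over tuples of maps $\varphi_a:V(\beta_a)\to[n]$ that agree on cyclically consecutive terminals and are jointly injective on each chain. The {\em pattern} of a tuple records which vertices have equal images. There are $O(1)$ patterns. For a given pattern, let $\Gamma_a$ be the image of $\beta_a$, and let $\Gamma$ be the connected simple graph $\bigcup_a\Gamma_a$. The pattern is shared by $n^{|V(\Gamma)|}(1+O(1/n))$ tuples.

The expected monomial vanishes unless every edge of $\Gamma$ lies in $\Gamma_a$ for at least two indices $a$. In that case, every spanning tree $S$ of $\Gamma$ satisfies
\begin{equation}\label{eq:tree}
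2(|V(\Gamma)|-1)\le\sum_a|E(S)\cap E(\Gamma_a)|\le\sum_a(|V(\Gamma_a)|-1)=R .
\end{equation}
Call such a pattern {\em tight} if $|V(\Gamma)|=1+R/2$. All other patterns together contribute $O(n^{-1/2})$.

Consider a tight pattern. Both inequalities in~\eqref{eq:tree} are equalities for {\em every} spanning tree. Since each edge lies in some spanning tree, each edge lies in $\Gamma_a$ for exactly two indices $a$. Moreover, every spanning tree of $\Gamma$ contains a spanning tree of every $\Gamma_a$.

We claim that each $\Gamma_a$ is a block of $\Gamma$, that is, a bridge or a maximal 2-connected subgraph. It is contained in a block, because $\beta_a$ is a link. If the containment were proper, the block would contain a path that joins two distinct vertices of $\Gamma_a$ and uses no edge of $\Gamma_a$. Extend this path to a spanning tree of $\Gamma$. That tree also joins the same two vertices inside $\Gamma_a$, so it contains a cycle, which is absurd. Thus each block equals $\Gamma_a$ for exactly two indices $a$. This defines a pairing $\pi$ of $[m]$. By injectivity on chains, no pair lies inside a group.

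The images of the terminals form a closed walk in $\Gamma$ whose $a$th step is an edge of $\Gamma_a$. Each block contains exactly two steps. A cycle lies in one block and has at least three edges, so the edges of the walk form a tree. A closed walk in a tree crosses each edge equally often in the two directions. Hence the two steps in a block cross the same edge, in opposite directions. It follows that $\varphi_b^{-1}\varphi_a$ is a reversing isomorphism for each $\{a,b\}\in\pi$. Between steps $a$ and $b$ the walk stays on one side of this tree edge, and at all other times on the other side. So $\pi$ is noncrossing.

Conversely, take a noncrossing pairing with no pair inside a group, and a reversing isomorphism for each pair. Identify consecutive terminals, and glue each link to its partner. As for any noncrossing pairing, the terminals form a tree with $m/2$ edges. Each pair $\{a,b\}$ adds $|V(\beta_a)|-2$ vertices of its own, for a total of $1+R/2$ vertices. A chain uses distinct edges of the tree, so it follows a path, and the gluing is injective on it. We thus obtain a tight pattern. Any tight pattern with the same pairing and isomorphisms makes at least these identifications and has the same number of vertices, so it is this pattern.

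Tight patterns are therefore in bijection with these data. Each has expected monomial $v^{|E(\Gamma)|}=\prod_{\{a,b\}\in\pi}v^{|E(\beta_a)|}$, which proves~\eqref{eq:chains}.
\end{proof}

\subsection{Entries, rows and eigenvalues}

\begin{lemma}\label{lem:local}
Let $U$ and $W$ be link sums with $\langle W,W\rangle=1$, let $k\ge1$, and let $Q$ be a polynomial. The following hold w.o.p.
\begin{enumerate}
\item[(i)] $\row(W^{[k]}-P_k(W))\le n^{-1/5}$.
\item[(ii)] All entries of $U^{[k]}$ are $O(n^{-1/5})$, and $\row(U^{[k]})\le\langle U,U\rangle^{k/2}+o(1)$.
\item[(iii)] All entries of $Q(W)-(\int Q)I$ are $O(n^{-1/5})$, and $\row(Q(W))\le\|Q\|_2+o(1)$.
\item[(iv)] Let $\hW$ be obtained from $W$ by moving each eigenvalue to the nearest point of $[-2,2]$. The fraction of eigenvalues that move is $o(1)$, and $\|\ell_{\hW}-s\|_\infty\le o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, up to errors $O(n^{-1/2})$ we have
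\[
\E\,\tau(W^m)=\int s^m,\qquad \E\,\tau\big((W^{[k]})^2\big)=1,\qquad \E\,\tau(W^{[k]}W^m)=\int P_k\,s^m .
\]
For the last identity, the pairings being counted correspond to Dyck paths of length $k+m$ that begin with $k$ up-steps. These correspond to nonnegative $\pm1$ walks of length $m$ from $k$ to $0$. Their number is $\int P_ks^m$, by the recurrence for the $P_k$. It follows that $D=W^{[k]}-P_k(W)$ satisfies $\E\,\tau(D^2)=1-2+1+O(n^{-1/2})=O(n^{-1/2})$.

The law of $D$ is invariant under permutations of $[n]$, so $\sum_j\E D_{ij}^2=O(n^{-1/2})$ for each $i$. By Minkowski's inequality and Theorem~\ref{thm:hyper}, for each fixed $q\ge1$,
\[
\Big(\E\Big(\sum_jD_{ij}^2\Big)^q\Big)^{1/q}\le\sum_j\big(\E|D_{ij}|^{2q}\big)^{1/q}=O(n^{-1/2}).
\]
Markov's inequality with large $q$ and a union bound over the rows give (i).

By~\eqref{eq:orth} and symmetry, each entry of $U^{[k]}$ has second moment $O(1/n)$. Theorem~\ref{thm:hyper} and Markov's inequality give the first part of (ii). Expanding $Q$ in the basis $P_k$ and using (i) now gives the first part of (iii). Applying this to $Q^2$ gives the second part of (iii), since the diagonal entries of $Q^2(W)$ are the squared row norms of $Q(W)$.

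If $\langle U,U\rangle>0$, the second part of (ii) follows from (i) and (iii) by scaling. If $\langle U,U\rangle=0$, then by~\eqref{eq:orth} the argument used for $D$ applies to $U^{[k]}$ itself.

Finally, (iii) shows that each fixed moment $\tau(W^m)$ is within $o(1)$ of $\int s^m$ w.o.p. The semicircle law is determined by its moments and has a continuous distribution function. Hence w.o.p.\ the spectral distribution function of $W$ is uniformly within $o(1)$ of that of the semicircle. The inverse of the latter is a uniformly continuous map from $[0,1]$ to $[-2,2]$, and (iv) follows.
\end{proof}

\subsection{A crude bound on the spectral radius}

\begin{lemma}\label{lem:crude}
Let $U$ be a link sum, and let $F=B-\sum_{k=2}^db_kU^{[k]}$ for constants $b_k$. There is a constant $K$ such that $\rho(A\circ F)\le K$ w.o.p.
\end{lemma}

\begin{proof}
We use a standard decoupling argument. Let $\delta_{ij}=\delta_{ji}$ be independent fair bits, and put $A'_{ij}=2\delta_{ij}A_{ij}$ and $A''_{ij}=2(1-\delta_{ij})A_{ij}$. Let $F''$ be the matrix $F$ evaluated at $A''$ in place of $A$, and let $Y=A'\circ F''$. By~\eqref{eq:closure}, the variables in each monomial of $Y_{ij}$ belong to distinct pairs of indices. Hence $\E[Y\mid A]=A\circ F$.

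The matrix $A''$ satisfies the assumptions of this appendix. By Lemma~\ref{lem:local}(ii), w.o.p.\ $\row(F'')=O(1)$ and all entries of $F''$ are $O(n^{-1/5})$. Given $\delta$ and $A''$, the entries of $Y$ above the diagonal are independent and centered. So Theorem~\ref{thm:bvh} gives a constant $K'$ with $\rho(Y)\le K'$ w.o.p.

We always have $\rho(Y)\le n^{O(1)}$. Jensen's inequality therefore gives
\[
\E\big(\rho(A\circ F)-K'\big)_+\le\E\big(\rho(Y)-K'\big)_+=O(n^{-D})
\]
for every $D$. By Markov's inequality we may take $K=K'+1$.
\end{proof}

\section{Analysis of the iteration}\label{sec:iteration}

Now let $G\sim G_{n,p}$, and let $v=p/(1-p)$ and $A$ be as in Section~\ref{sec:approach}. The off-diagonal entries of $A$ have mean $0$ and variance $v$. Fix a $p$-profile and expand it in $L^2$:
\[
f=\sigma s+\sum_{k\ge2}h_kP_k .
\]

\subsection{Convergence of the covariances}

\begin{lemma}\label{lem:stable}
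We have $v\big(1+\sum_{k\ge2}h_k^2\big)=\sigma^2$ and $v\sum_{k\ge2}kh_k^2\le\sigma^2$.
\end{lemma}

\begin{proof}
The equality is a rearrangement of $\sigma^2=p(1+\sigma^2+\sum_k h_k^2)$.

For the inequality, write $\Delta g(x,y)=(g(x)-g(y))/(x-y)$. The recurrence gives, by induction, $\Delta P_k(x,y)=\sum_{i+j=k-1}P_i(x)P_j(y)$. So a polynomial $g=\sum_kg_kP_k$ satisfies
\[
\iint\Delta g=g_1,\qquad\iint(\Delta g)^2=\sum_kkg_k^2 .
\]
If $0\le\Delta g\le\sigma/p$ on $[-2,2]^2$, it follows that $\sum_kkg_k^2\le\sigma g_1/p$.

Since $f$ and $f^\circ$ are nondecreasing, $0\le\Delta f\le\sigma/p$. The Bernstein polynomials of $f$ on $[-2,2]$ obey the same bounds and converge uniformly to $f$. Fatou's lemma yields $\sigma^2+\sum_{k\ge2}kh_k^2\le\sigma^2/p$, which is the claim.
\end{proof}

For an integer $d\ge2$, define
\begin{equation}\label{eq:iteration}
U_0=0,\qquad H_t=\sum_{k=2}^dh_k\sigma^{-k}U_t^{[k]},\qquad U_{t+1}=A\circ(B-H_t).
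\end{equation}
By~\eqref{eq:closure}, every $U_t$ is a link sum. Define also
\[
\psi_d(c)=\frac{v}{\sigma^2}\Big(1+\sum_{k=2}^dh_k^2c^k\Big),\qquad c_0=0,\qquad c_{t+1}=\psi_d(c_t).
\]

\begin{lemma}\label{lem:cov}
The sequence $c_t$ is nondecreasing and lies in $[0,1]$, and $\langle U_t,U_u\rangle=\sigma^2c_{\min(t,u)}$ for all $t,u\ge0$. Moreover, $\lim_{t\to\infty}\lim_{d\to\infty}c_t=1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stable}, $\psi_d$ is a nondecreasing map from $[0,1]$ to itself. This gives the first claim.

The $(i,j)$ entries of $H_t$ and $H_u$ have mean zero and do not depend on $A_{ij}$. Hence
\[
\E\,\tau(U_{t+1}U_{u+1})=v\big(\tau(B^2)+\E\,\tau(H_tH_u)\big).
\]
Letting $n\to\infty$ and using~\eqref{eq:orth}, we get $\langle U_{t+1},U_{u+1}\rangle=\sigma^2\psi_d(\langle U_t,U_u\rangle/\sigma^2)$. The second claim follows by induction on $\min(t,u)$.

As $d\to\infty$, the maps $\psi_d$ converge uniformly on $[0,1]$ to a continuous map $\psi$. So $c_t$ tends to the $t$th iterate of $\psi$ at $0$. Lemma~\ref{lem:stable} gives $\psi(1)=1$, and it gives $\psi'(c)\le c$ on $[0,1)$ because all exponents are at least $2$. Hence $\psi(c)\ge(1+c^2)/2>c$ for $c<1$, and the iterates of $\psi$ tend to $1$.
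\end{proof}

\subsection{Approximate primal and dual solutions}

\begin{proposition}\label{prop:approx}
For every $\eta>0$ there are symmetric matrices $X_0$, $T$ and $T_0$, determined by $G$, for which the following hold w.o.p.
\begin{enumerate}
\item The diagonal of $X_0$ is zero, and $\|\ell_{X_0}-f\|_\infty\le2\eta$. The matrix $R$ that equals $B-X_0$ on edges and is zero elsewhere has $\row(R)\le4\eta$, and all its entries are $O(n^{-1/5})$.
\item The matrix $T$ equals $-pB$ on non-edges. Also $\|T-T_0\|_2\le8\eta$ and $\|\ell_{T_0}-f^\circ\|_\infty\le\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cov} and dominated convergence, we can choose $t\ge1$ and then $d$ so that $c_t>0$ and
\[
\sigma\sqrt{1-c_t}\le\eta,\qquad\|\tilde f-f\|_2\le\eta,\qquad\text{where }\ \tilde f=\sigma\sqrt{c_t}\,s+\sum_{k=2}^dh_kc_t^{k/2}P_k .
\]
Let $W=U_t/(\sigma\sqrt{c_t})$. Then $\langle W,W\rangle=1$ and $H_t=\sum_{k=2}^dh_kc_t^{k/2}W^{[k]}$. Also
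\[
\langle U_{t+1}-U_t,U_{t+1}-U_t\rangle=\sigma^2(c_{t+1}-c_t)\le\eta^2 .
\]
All estimates below hold w.o.p. Parts (i) and (ii) of Lemma~\ref{lem:local} give
\begin{equation}\label{eq:rows}
\row\big(U_t+H_t-\tilde f(W)\big)\le o(1),\qquad\row(U_{t+1}-U_t)\le\eta+o(1).
\end{equation}

Put
\[
X_1=U_{t+1}+H_t,\qquad T=U_{t+1}-pX_1=(1-p)U_{t+1}-pH_t .
\]
On edges $U_{t+1}=B-H_t$, so there $X_1=B$. On non-edges $U_{t+1}=-v(B-H_t)$, so there $T=-pB$. Both identities are exact.

By Lemma~\ref{lem:crude}, $\rho(W)\le K$ for some constant $K\ge2$. Extend $f$ continuously to $[-K,K]$, making it constant on each side of $[-2,2]$. Since $\int f=0$, there is a polynomial $Q$ with $\int Q=0$ and $|Q-f|\le\eta$ on $[-K,K]$. Note that $Q$ is chosen after $K$, so the size of $K$ does not matter.

Let $X_0$ be $Q(W)$ with its diagonal replaced by zero, and let $T_0=f^\circ(\hW)=\sigma\hW-pf(\hW)$. By Lemma~\ref{lem:local}(iii), the removed diagonal entries are $O(n^{-1/5})$. Hence
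\begin{equation}\label{eq:X0}
\rho\big(X_0-f(\hW)\big)\le\eta+o(1).
\end{equation}
Since $f$ and $f^\circ$ are nondecreasing, the eigenvalue functions of $f(\hW)$ and $T_0$ are $f(\ell_{\hW})$ and $f^\circ(\ell_{\hW})$. Since they are Lipschitz, Lemma~\ref{lem:local}(iv), together with~\eqref{eq:weyl} and~\eqref{eq:X0}, gives the claims about $\ell_{X_0}$ and $\ell_{T_0}$.

By~\eqref{eq:rows} and Lemma~\ref{lem:local}(iii),
\begin{equation}\label{eq:X1}
\row(X_1-X_0)\le\eta+\|\tilde f-Q\|_2+o(1)\le4\eta .
\end{equation}
The entries of $X_1$ and $X_0$ are $O(n^{-1/5})$ by parts (ii) and (iii) of the same lemma. The matrix $R$ is the restriction of $X_1-X_0$ to the edges, so the first part is proved.

For the second part, write
\[
T-T_0=(U_{t+1}-U_t)+(U_t-\sigma W)+\sigma(W-\hW)-p\big(X_1-f(\hW)\big).
\]
We bound the four terms in the norm $\|\cdot\|_2$. The first is at most $\eta+o(1)$ by~\eqref{eq:rows}. The second is $\sigma(1-\sqrt{c_t})\|W\|_2\le\eta+o(1)$. The third is $o(1)$, by Lemma~\ref{lem:local}(iv) and $\rho(W)\le K$. The fourth is at most $5\eta+o(1)$, by~\eqref{eq:X0} and~\eqref{eq:X1}. The total is at most $8\eta$.
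\end{proof}

\section{Upper bound: rounding to an exact solution}\label{sec:upper}

We first make room for a slightly larger edge probability.

\begin{lemma}\label{lem:perturb}
For every $p$-profile $f$ and every $\eps>0$, there are $p'\in(p,1)$ and a $p'$-profile $f_1$ with $\|f_1-f\|_\infty\le\eps$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $g=f+\delta s$ and $p'=(\sigma+\delta)/(\sigma/p+\delta)\in(p,1)$. Then $\int g=0$ and $\int sg=\sigma+\delta$. Both $g$ and $(\sigma+\delta)s-p'g=(p'/p)f^\circ$ are nondecreasing. As $\delta\to0$, both $p'$ and $\zeta:=(\sigma+\delta)^2-p'\int g^2$ tend to $p$. So for small $\delta$ the function $f_1=\sqrt{p'/\zeta}\,g$ is a $p'$-profile, and it tends to $f$ uniformly.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:profile}(a) restated]
Let $f$ be a $p$-profile, $\eps>0$ and $G\sim G_{n,p}$. W.o.p.\ some $M\in\Mm_G$ satisfies $\|\ell_M/\sqrt n-f\|_\infty\le\eps$.
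\end{theorem}

\begin{proof}
Take $p'$ and $f_1$ from Lemma~\ref{lem:perturb}, with accuracy $\eps/2$. Let $\xi=p/(p'-p)$, and then choose $\eta>0$ with $(3+4C_0\sqrt\xi)\eta\le\eps/2$.

Sample $G'\sim G_{n,p'}$, and keep each of its edges independently with probability $p/p'$. The resulting graph $G$ has the law $G_{n,p}$. Apply Proposition~\ref{prop:approx} to $G'$ and $f_1$, obtaining $X_0$ and $R$. These matrices depend only on $G'$. Define
\[
Y_{ij}=\begin{cases}R_{ij},&ij\in E(G);\\-\xi R_{ij},&ij\in E(G')\setminus E(G);\\0,&\text{otherwise,}\end{cases}
\qquad\qquad M=I+\sqrt n\,(X_0+Y).
\]
The matrix $X_0+Y$ has zero diagonal and equals $1/\sqrt n$ on every edge of $G$. Hence $M\in\Mm_G$.

Condition on a graph $G'$ that satisfies the conclusions of the proposition. The entries of $Y$ above the diagonal are independent. They are centered, because $p/p'=\xi(1-p/p')$. They are bounded by $O(n^{-1/5})$, and
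\[
\sum_j\E[Y_{ij}^2\mid G']=\xi\sum_jR_{ij}^2\le16\xi\eta^2 .
\]
By Theorem~\ref{thm:bvh}, $\rho(Y)\le4C_0\sqrt\xi\,\eta+\eta$ except with probability $n\exp(-\Omega(n^{2/5}))$. By~\eqref{eq:weyl},
\[
\|\ell_M/\sqrt n-f_1\|_\infty\le n^{-1/2}+2\eta+\rho(Y)\le n^{-1/2}+\eps/2 .
\]
So w.o.p.\ $\|\ell_M/\sqrt n-f\|_\infty\le\eps+n^{-1/2}$. The existence of such a matrix in $\Mm_G$ is a property of $G$ alone. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Lower bound: the dual certificate}\label{sec:lower}

\begin{theorem}[Theorem~\ref{thm:profile}(b) restated]
Let $f$ be a $p$-profile, $\eps,L>0$, $2<r<\infty$ and $G\sim G_{n,p}$. W.o.p.\ every $M\in\Mm_G$ with $\|\ell_M\|_r\le L\sqrt n$ satisfies $\int f^\circ\ell_M\ge(p-\eps)\sqrt n$.
\end{theorem}

\begin{proof}
Let $\eta>0$ be small, and suppose that $G$ satisfies the conclusions of Proposition~\ref{prop:approx}. The rest of the argument is deterministic and uniform in $M$.

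Let $X=(M-I)/\sqrt n$ and $L'=L+1$. Then $\|X\|_2\le\|\ell_X\|_r\le L'$ and $\rho(X)\le n^{1/r}L'$. The matrix $X-B$ vanishes on the diagonal and on edges, while $T+pB$ vanishes on non-edges. Hence $\tau((X-B)(T+pB))=0$, that is,
\begin{equation}\label{eq:dual}
\tau(XT)=p\,\tau(B^2)+\tau(BT)-p\,\tau(BX).
\end{equation}

We have $\tau(B^2)=1-1/n$. For any symmetric $Y$,
\[
|\tau(BY)|=n^{-3/2}\,|\mathbf 1^{T}Y\mathbf 1-\tr Y|\le2\rho(Y)/\sqrt n .
\]
Since $r>2$, this gives $\tau(BX)=o(1)$. Since $\rho(T_0)=O(1)$, it also gives $\tau(BT_0)=o(1)$, and so $|\tau(BT)|\le8\eta+o(1)$ by Cauchy--Schwarz. Thus $\tau(XT)\ge p-8\eta-o(1)$.

On the other hand, Cauchy--Schwarz and~\eqref{eq:weyl} give
\[
\tau(XT)\le\tau(XT_0)+8\eta L'\le\int\ell_X\ell_{T_0}+8\eta L'\le\int f^\circ\ell_X+9\eta L' .
\]
Finally, $\int f^\circ\ell_M=\sqrt n\int f^\circ\ell_X$ because $\int f^\circ=0$. It suffices to take $(8+9L')\eta<\eps$.
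\end{proof}

\section{Optimizing a general gauge}\label{sec:gauge}

Say that a $p$-profile $f$ is {\em matched} to a gauge $N$ if
\begin{equation}\label{eq:matched}
\int f^\circ u\le p\,\frac{N(u)}{N(f)}\qquad\text{for all }u\in L^2\text{ with }\int u=0 .
\end{equation}
Theorem~\ref{thm:gauge} is the combination of the next two lemmas. Together they also show that every matched profile has $N(f)=\kappa(p,N)$.

\begin{lemma}\label{lem:matched}
If $f$ is matched to $N$, then for every $\eps>0$ the graph $G\sim G_{n,p}$ satisfies $|\orho_N(G)-N(f)\sqrt n|\le\eps\sqrt n$ w.o.p.
\end{lemma}

\begin{proof}
Let $c,C,r$ be as in Definition~\ref{def:gauge}. A gauge is subadditive, so $N(g)\le N(g')+C\|g-g'\|_\infty$. Theorem~\ref{thm:profile}(a) therefore gives $\orho_N(G)\le(N(f)+C\eps)\sqrt n$.

For the lower bound we need only consider matrices with $N(\ell_M)\le N(f)\sqrt n$. Theorem~\ref{thm:profile}(b) applies to all of them, with $L=N(f)/c$. Since $\tr M=n$, the function $u=\ell_M-1$ has mean zero. By~\eqref{eq:matched},
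\[
(p-\eps)\sqrt n\le\int f^\circ u\le p\,\frac{N(\ell_M)+C}{N(f)} .
\]
As $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:exists}
For every gauge $N$, the minimum in~\eqref{eq:kappa} is attained by a $p$-profile that is matched to $N$.
\end{lemma}

\begin{proof}
Let
\[
\mathcal K=\Big\{u\in L^2:\int u=0,\ N(u)\le1\Big\},\qquad\Psi(u)=\frac1p\Big(\int su\Big)^2-\int u^2 .
\]
The set $\mathcal K$ is convex, closed and bounded, hence weakly compact. The function $\Psi$ is weakly upper semicontinuous, so it attains its maximum $\Psi_*$ at some $g\in\mathcal K$. A small positive multiple of $s$ lies in $\mathcal K$, so $\Psi_*>0$. Replacing $g(x)$ by $g(-x)$ if necessary, we may assume that $\sigma_0:=\int sg>0$.

Put $y=\sigma_0s/p-g$. Differentiating $\Psi$ along the segment from $g$ to $u\in\mathcal K$ gives
\begin{equation}\label{eq:first}
\int yu\le\int yg=\Psi_*\qquad\text{for all }u\in\mathcal K .
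\end{equation}

We claim that $(g(x')-g(x))(y(x')-y(x))\ge0$ for almost every pair $(x,x')$. Otherwise there are rationals $a,b$ such that the sets $\{g<a,\ y>b\}$ and $\{g>a,\ y<b\}$ both have positive measure. Choose subsets of equal positive measure, and exchange the values of $g$ between them by a measure-preserving bijection. The new function has the same distribution as $g$, so it lies in $\mathcal K$. Its integral against $y$ is strictly larger, contrary to~\eqref{eq:first}.

For $x<x'$ the two increments in the claim sum to $\sigma_0(x'-x)/p$. Hence $0\le g(x')-g(x)\le\sigma_0(x'-x)/p$ for almost all pairs $x<x'$. By averaging, this holds for all pairs of Lebesgue points of $g$. After changing $g$ on a null set, both $g$ and $y$ are therefore nondecreasing on $[-2,2]$.

Let $f=g/\sqrt{\Psi_*}$. Then $\Psi(f)=1$ and $f^\circ=py/\sqrt{\Psi_*}$, so $f$ is a $p$-profile. Also $N(f)\le\Psi_*^{-1/2}$. A mean zero function $u$ is feasible in~\eqref{eq:kappa} exactly when $\Psi(u)\ge1$, and homogeneity gives $\Psi(u)\le\Psi_*N(u)^2$. Hence $\kappa(p,N)=\Psi_*^{-1/2}=N(f)$. Finally, by~\eqref{eq:first} and homogeneity, $\int f^\circ u\le p\sqrt{\Psi_*}\,N(u)$ for all $u$ of mean zero. This is~\eqref{eq:matched}.
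\end{proof}

\section{The constants for the extreme eigenvalues}\label{sec:constants}

Let $-2\le z_-<z_+\le2$ satisfy
\begin{equation}\label{eq:ends}
\frac1{6\pi}\int_{z_-}^{z_+}(4-x^2)^{3/2}\,dx=p .
\end{equation}
Let $g(x)$ be the point of $[z_-,z_+]$ nearest to $x$, and put
\[
\mu=\int g,\qquad\nu=\int(s-g)(g-\mu),\qquad a=\frac{\mu-z_-}{\sqrt\nu},\qquad b=\frac{z_+-\mu}{\sqrt\nu}.
\]
Here $\nu>0$, since it is the covariance of two nondecreasing, nonconstant functions.

\begin{theorem}\label{thm:window}
The function $f=(g-\mu)/\sqrt\nu$ is a $p$-profile with range $[-a,b]$. We have
\[
\kappa(p,N_\theta)=\max\{b,a/\theta\}
\]
in each of the following cases: (i) $\theta=a/b$; (ii) $z_-=-2$ and $\theta\ge a/b$; (iii) $z_+=2$ and $\theta\le a/b$. Every $\theta>0$ falls under one of these cases for some solution of~\eqref{eq:ends}.
\end{theorem}

\begin{proof}
The function $x\sqrt{4-x^2}/(2\pi)$ is the derivative of $-(4-x^2)^{3/2}/(6\pi)$. Integration by parts and~\eqref{eq:ends} give $\int sg=p$. Hence $\int(g-\mu)^2=p-\nu$. It follows that $\sigma=p/\sqrt\nu$ and $p(1+\int f^2)=p^2/\nu=\sigma^2$. Both $f$ and $f^\circ=\sigma(s-g+\mu)$ are nondecreasing, so $f$ is a $p$-profile.

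We check that $f$ is matched to $N_\theta$. Let $u$ be bounded with mean zero, and let $t=N_\theta(u)/N_\theta(f)$. The function $s-g$ is positive only on $(z_+,2]$, where $f=b$, and negative only on $[-2,z_-)$, where $f=-a$. In each of the three cases, if the first set is nonempty then $N_\theta(f)=b$, so $u\le tb$ almost everywhere. Likewise, if the second set is nonempty then $N_\theta(f)=a/\theta$, so $u\ge-ta$ almost everywhere. Therefore
\[
\int f^\circ u=\sigma\int(s-g)u\le t\sigma\int(s-g)f=t\int f^\circ f=tp .
\]
This is~\eqref{eq:matched}, and so $\kappa(p,N_\theta)=N_\theta(f)=\max\{b,a/\theta\}$.

The solutions of~\eqref{eq:ends} form a curve that starts with $z_-=-2$ and ends with $z_+=2$. The ratio $a/b$ is continuous along it. The intermediate value theorem gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Take $z_\pm=\pm z$ with $z=2\sin\phi$. Condition~\eqref{eq:ends} becomes
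\[
\pi p=\frac{16}3\int_0^\phi\cos^4x\,dx=2\phi+\tfrac43\sin2\phi+\tfrac16\sin4\phi .
\]
The right side increases strictly from $0$ to $\pi$ on $[0,\pi/2]$, so the solution is unique. By symmetry $\mu=0$ and $a=b=z/\sqrt\nu$, where $\nu=z\int(|s|-z)_+$. Direct integration gives
\[
\int|s|\,\mathbf 1_{|s|>z}=\frac{8\cos^3\phi}{3\pi},\qquad\int\mathbf 1_{|s|>z}=1-\frac{2\phi+\sin2\phi}\pi .
\]
Hence $b^{-2}=z^{-1}\int(|s|-z)_+=\rho_p^{-2}$. Since $N_1=\|\cdot\|_\infty$, Theorems~\ref{thm:window} and~\ref{thm:gauge} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
Let $s_-=\max\{-s,0\}$, so that $\int s_-=4/(3\pi)$ and $\int s_-^2=1/2$. For $p=1/2$, the pair $(z_-,z_+)=(-2,0)$ satisfies~\eqref{eq:ends}. It gives the profile $1-\frac{3\pi}4s_-$, whose range is $[-\theta_0,1]$. The first part follows from Theorem~\ref{thm:profile}(a).

For the second part, by Theorem~\ref{thm:gauge} it suffices to show that $\kappa(1/2,N_\theta)>1$ when $\theta<\theta_0$. If not, Lemma~\ref{lem:exists} gives a $\frac12$-profile $f$ with $-\theta\le f\le1$. The function $u=1-f$ is nonnegative, and it satisfies $\int u=1$ and $\int u^2=1+\int f^2=2\sigma^2$. Thus
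\[
\sigma=-\int su\le\int s_-u\le\|s_-\|_2\|u\|_2=\sigma .
\]
Equality holds in Cauchy--Schwarz, so $u$ is a multiple of $s_-$. Since $\int u=1$, we get $u=\frac{3\pi}4s_-$. Then $f(-2)=-\theta_0<-\theta$, a contradiction.
\end{proof}

\end{document}
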